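\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\epsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\red}{\textsf{Reduce}}

\title{The Optimal Overhead for Coresets in Time Decay Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under polynomial time decay, a stream element of age $\tau$ has weight $\tau^{-s}$. Braverman, Lang, Ullah and Zhou turn any offline $\eps$-coreset of size $F(\eps)$ into an algorithm for this model that stores $O(\eps^{-1}s\log n\cdot F(\eps/\log n))$ points. We remove the factor $\eps^{-1}$ whenever $F$ grows polynomially in $1/\eps$, and replace it by $\log(1/\eps)$ for every $F$. In the first case, for constant $s$, our bound equals that of merge-and-reduce on a stream with no decay.

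We then determine the overhead of decay relative to insertion-only algorithms whose space is superlinear in $1/\eps$. For $s\ge1$, a factor of $O(\sqrt s\log n)$ suffices, and this is optimal up to an absolute constant. More generally, for a class of smooth log-convex decay functions $w$, the overhead is governed by $\int_1^n\sqrt{(\ln w)''}$. The lower bound also applies to Euclidean $k$-median and $k$-means.
\end{abstract}

\section{Introduction}
A \emph{coreset} is a small weighted set on which every candidate solution has nearly the same cost as on the full data. Offline constructions are known for clustering, regression, subspace approximation and many other problems. The merge-and-reduce method \cite{BS80,HM04} transfers them to data streams. From an offline $\eps$-coreset of size $F(\eps)$, it gives an algorithm that stores $O(\log n\cdot F(\eps/\log n))$ points on a stream of length $n$.

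In the \emph{time decay} model \cite{CS03}, an element of age $\tau$ has weight $w(\tau)$, so every arrival changes all the weights. For $w(\tau)=\tau^{-s}$, the main theorem of Braverman, Lang, Ullah and Zhou \cite{BLUZ19} gives a similar transfer with
\begin{equation}\label{eq:old}
O\big(\eps^{-1}s\log n\cdot F(\eps/\log n)\big)
\end{equation}
stored points. To our knowledge, this is the best previous bound for an arbitrary offline construction.

\subsection{Motivation}
The factor $\eps^{-1}s\log n$ in \eqref{eq:old} counts the intervals on which $w$ is constant up to $1\pm\eps$. A coreset of an interval forgets when its points arrived, so one coreset per interval may seem unavoidable. This is expensive, since it turns the usual $\eps^{-2}$ dependence into $\eps^{-3}$. We ask how much of this factor is inherent in the model. The answer is $\sqrt s\log n$, with no dependence on the accuracy.

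\paragraph{Organization.} Section~\ref{sec:results} states the results and outlines the methods. Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and definitions. Section~\ref{sec:poly} treats polynomial decay, Section~\ref{sec:smooth} treats smooth decay, and Section~\ref{sec:lower} proves the lower bound.

\section{Our Contributions}\label{sec:results}
Throughout, $0<\eps\le1/2$, a bound $n\ge2$ on the stream length is known, and $\sigma=\lceil s\rceil+1$. A size bound is \emph{$\alpha$-regular} if it grows polynomially in $1/\eps$ with exponent at least $\alpha$ (Definition~\ref{def:reg}). For example, $A\eps^{-2}\log^c(1/\eps)$ is $2$-regular.

\subsection{Polynomial decay}
\begin{theorem}\label{thm:poly}
Suppose an offline algorithm computes a $\delta$-coreset with at most $F(\delta)$ points for any weighted set of $m\le n$ points, in time $O(mR(\delta))$. Then an $\eps$-coreset under the decay $\tau^{-s}$ can be maintained with either of the following guarantees.
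\begin{enumerate}
\item[(a)] Let $\delta=\eps/(8\lceil\log n\rceil)$ and $\hat F=\sum_{j=0}^{\lceil\log_4(1/\eps)\rceil}F(2^j\delta)$. The algorithm stores $O(\sigma\log n\cdot\hat F)$ points and has worst-case update time $O(\log(1/\eps)\,\hat F\,R(\delta))$. We always have $\hat F=O(\log(1/\eps)F(\delta))$. If $F$ is $\alpha$-regular for some $\alpha>0$, then $\hat F=O(F(\eps/\log n))$.
\item[(b)] If $F$ is $\alpha$-regular for some $\alpha>1$, the number of stored points is
\[
O\Big(\log n\cdot F\Big(\frac{\eps}{\log n}\Big)+\sqrt s\,\log\sigma\,\log n\cdot F\Big(\frac{\eps}{\log\sigma}\Big)\Big).
\]
\end{enumerate}
\end{theorem}

Both reductions are deterministic and use the offline algorithm as a black box. For $F(\eps)=A\eps^{-2}$, bound \eqref{eq:old} is $O(As\eps^{-3}\log^3n)$. Part (b) gives $O(A\eps^{-2}\log^3n)$ for all $s\le\log^3n$, so the entire factor $s/\eps$ disappears. The $\log n$ inside $F$ comes from merge-and-reduce, and we do not claim that it is necessary. Theorem~\ref{thm:smooth} avoids it whenever a better insertion-only algorithm is available.

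\paragraph{Approach.} We allow the weights within a block to vary by a constant factor. On such a block, the weight is a power series in the arrival time, with nonnegative and geometrically decreasing coefficients. Only the coefficients change as the block ages, so we keep one coreset for each power. The $j$th power contributes little and tolerates $2^j$ times more error. When two blocks merge, the $j$th power depends only on powers up to $j$, so a coarse coreset never enters a finer one.

\subsection{Smooth decay}
Call a nonincreasing $w:[1,\infty)\to(0,\infty)$ \emph{$M$-smooth}, for $M\ge1$, if $\psi=\ln w$ is twice continuously differentiable, $\psi''>0$, and $h=(\psi'')^{-1/2}$ is nondecreasing and $M$-Lipschitz. Put
\[
u(\tau)=\int_1^\tau\sqrt{\psi''(x)}\,dx,\qquad \Lambda=1+u(n).
\]
The function $\tau^{-s}$ is smooth with $M=\max(1,s^{-1/2})$ and $\Lambda=1+\sqrt s\ln n$. For fixed $0<\beta<1$, the stretched exponential $\exp(-\tau^\beta)$ is smooth with $\Lambda=\Theta(n^{\beta/2})$. In comparison, it has about $n^\beta/\eps$ intervals of nearly constant weight.

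\begin{theorem}\label{thm:smooth}
Let $\mathcal A$ maintain an $\eps$-coreset of an insertion-only stream of length at most $n$ in space $S(\eps)$, where $S$ is $\alpha$-regular for some $\alpha>1$.
\begin{enumerate}
\item[(a)] If $\mathcal A$ accepts arbitrary positive weights, then an $\eps$-coreset under any $M$-smooth decay can be maintained in space $O(\Lambda S(\eps))$. For $\tau^{-s}$ with $s\ge1$, this is $O(\sqrt s\log n\cdot S(\eps))$.
\item[(b)] If $\mathcal A$ accepts only unit weights, then an $\eps$-coreset under the decay $\tau^{-s}$ can be maintained in space $O(\sigma\log n\cdot S(\eps))$.
\end{enumerate}
The constants depend only on $M$ and the regularity constants.
\end{theorem}

Table~\ref{tab} lists some consequences. For metric $k$-means, the bound in \cite{BLUZ19} is $O(\eps^{-3}k\log k\log^4n)$ points for constant $s$.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
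\hline
Problem & Insertion-only & Polynomial decay\\\hline\hline
Metric $k$-means (points) & $O(\eps^{-2}k\log k\log n)$ \cite{BFLR19} & $\tilde O(\eps^{-2}k\log^2n)$\\\hline
Euclidean $k$-median (words) & $\tilde O(\eps^{-3}dk)$ \cite{WWXZ26} & $\tilde O(\eps^{-3}dk\log n)$\\\hline
Euclidean $k$-means (words) & $\tilde O(\eps^{-4}dk)$ \cite{WWXZ26} & $\tilde O(\eps^{-4}dk\log n)$\\\hline
$\ell_p$ subspace embedding, $1\le p\le2$ (words) & $\tilde O(\eps^{-2}d^2)$ \cite{WWXZ26} & $\tilde O(\eps^{-2}d^2\log n)$\\\hline
\end{tabular}
\caption{Space for constant $s$, where $\tilde O(x)=x\cdot\mathrm{polylog}(x)$. In the last three rows, the inputs are $d$-dimensional integer vectors with polynomially bounded entries.}\label{tab}
\end{table}

\paragraph{Approach.} Exponential decay preserves the ratios between weights, so it is an insertion-only problem. A sum of $O(\Lambda)$ exponentials approximates $w$ within a constant factor. We show that this approximation becomes \emph{exact} when each exponential is multiplied by a suitable positive periodic function. To handle a periodic factor, we group points by their arrival time modulo the period. Finer groups carry smaller corrections and need less accuracy.

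\subsection{Lower bound}
\begin{theorem}\label{thm:lower}
Let $w$ be $M$-smooth, $k\ge2$, $\eps\le1/200$ and $b=2(k-1)\lfloor(200\eps)^{-2}\rfloor$. Suppose that $h(n_0)\ge b$ and $|\psi'(n_0)|\le1/(2b)$, and that $U=u(n)-u(n_0)$ exceeds a constant depending on $M$. Consider an algorithm that, at any given time, outputs with probability at least $2/3$ an $\eps$-coreset under $w$ for Euclidean $k$-median or $k$-means. In some dimension $O(Uk\eps^{-2})$, the following hold.
\begin{enumerate}
\item[(a)] If its coresets consist of stream points that it has kept since their arrival, then it keeps $\Omega(Uk\eps^{-2})$ points in expectation, whatever its auxiliary memory.
\item[(b)] With no restriction on its coresets, it uses $\Omega(Uk\eps^{-2})$ bits.
\end{enumerate}
The bounds for $k=2$ also hold for a problem that has a deterministic weighted insertion-only algorithm storing $O(\eps^{-2})$ points. The constants depend only on $M$.
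\end{theorem}

For $\tau^{-s}$ we may take $n_0=2\sigma b$, and then $U\ge\frac12\sqrt s\ln n$ for $n\ge n_0^2$. Hence the factor $\sqrt s\log n$ in Theorem~\ref{thm:smooth}(a) is optimal, uniformly over $s\ge1$, and the factor $\log n$ is optimal for each fixed $s>0$. Likewise, $\Lambda$ is optimal for large $n$ whenever $\psi'\to0$ and $u\to\infty$.

\paragraph{Approach.} We place $\Omega(U)$ groups of points at ages that are evenly spaced in $u$. After suitable scaling, each group accounts for a constant fraction of the cost at some future time. The algorithm must therefore remember all the groups at once.

\section{Related Work}\label{sec:related}
Cohen and Strauss \cite{CS03} introduced histograms that merge intervals of similar weight, and Kopelowitz and Porat \cite{KP05} obtained the optimal dependence on $n$ for polynomially decayed sums. Braverman et al.\ \cite{BLUZ19} brought such histograms to coresets, and our Algorithm~\ref{alg:poly} uses a coarser version of their dyadic blocks. They also give a $k$-median algorithm for exponential decay, which we do not revisit. The recent framework of Nagawanshi et al.\ \cite{NPWWZ26} for linear sketches likewise pays a factor inversely proportional to the accuracy of the weights.

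For particular problems, one can instead write a decay function as a mixture of sliding windows \cite{CS03}. The sliding window coresets for clustering \cite{WZZ23} and linear algebra \cite{BDM20} avoid the extra $1/\eps$. They rely on problem-specific sampling, and their overhead involves logarithms of the aspect ratio or condition number. For insertion-only streams, the overhead of merge-and-reduce has been reduced in \cite{BFLR19,CWZ23,WWXZ26}. Theorem~\ref{thm:smooth} carries these gains over to time decay.

Several of our tools have precedents. Translating moments up a tree is the upward pass of the fast multipole method \cite{GR87}. Estimating smaller corrections less accurately underlies multilevel Monte Carlo \cite{Gil08} and difference estimators \cite{WZ21}. Exponential sums for power laws are classical \cite{BM05}, and treating exponential decay by fixed weights is forward decay \cite{CSSX09}. The Lipschitz condition on $h$ is self-concordance \cite{NN94}. Within one group, our hard instance adapts the orthogonal vectors used for offline lower bounds in \cite{CLSS22}.

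\section{Preliminaries}\label{sec:prelim}
A problem consists of a set of points $\mathcal X$, a set of queries $Q$, and a function $f:\mathcal X\times Q\to[0,\infty)$. For $k$-median ($z=1$) and $k$-means ($z=2$), a query $q$ is a set of at most $k$ centers, and $f(p,q)=\min_{c\in q}\mathrm{dist}(p,c)^z$.

We write a weighted set as a finite formal sum $P=\sum_p\omega_p[p]$ with $\omega_p\ge0$, and let $\cost(P,q)=\sum_p\omega_pf(p,q)$. Weighted sets are added, scaled and compared weight by weight. The stream is $p_0,p_1,\dots$. At time $T\le n$, the first $T$ points have arrived, and the set to be summarized is
\[
D_T=\sum_{t<T}w(T-t)\,[p_t].
\]

\begin{definition}[Coreset]
A weighted set $Z$ is an $\eps$-coreset of $P$ if $|\cost(Z,q)-\cost(P,q)|\le\eps\,\cost(P,q)$ for every $q\in Q$.
\end{definition}

Size and time bounds are nonincreasing in the error parameter and at least $1$. They may depend on $n$ and on the parameters of the problem.

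\begin{definition}[Regularity]\label{def:reg}
A bound $F$ is $\alpha$-regular if there is a constant $C$ such that $F(\eps/2)\le CF(\eps)$ and $F(\eps')\le C(\eps/\eps')^\alpha F(\eps)$ for all $0<\eps\le\eps'\le1/2$.
\end{definition}

\begin{proposition}[Mixing accuracies]\label{prop:mix}
Let $Z_i$ be an $\eta_i$-coreset of $P_i$, and let $c_i\ge0$. If
\[
(1-\eta)D\le\sum_ic_iP_i\le D\qquad\text{and}\qquad\sum_ic_i\eta_iP_i\le\eta'D,
\]
then $\sum_ic_iZ_i$ is an $(\eta+\eta')$-coreset of $D$.
\end{proposition}
\begin{proof}
Cost is linear and monotone in the weights. Replacing $D$ by $\sum_ic_iP_i$ changes the cost by at most $\eta\,\cost(D,q)$. Replacing each $P_i$ by $Z_i$ changes it by at most $\sum_ic_i\eta_i\,\cost(P_i,q)\le\eta'\cost(D,q)$.
\end{proof}

As in \cite{BLUZ19}, weights are real numbers. Space means the memory kept between updates, and it does not include the evaluation of coefficients that are independent of the data. Logarithms are base $2$ unless marked otherwise. The stream is fixed in advance. For randomized subroutines, our guarantees hold whenever all the calls used succeed, so a union bound applies.

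\section{Polynomial decay}\label{sec:poly}
This section proves Theorem~\ref{thm:poly}(a).

\paragraph{Notation.} Let $H=\lceil\log n\rceil$, $J=\lceil\log_4(1/\eps)\rceil$ and $\delta_j=2^j\eps/(8H)$. Since $2^J\le2\eps^{-1/2}$, we have $H\delta_j\le1/4$ for $j\le J$. We write $\red(P,\delta)$ for the output of the offline algorithm.

\subsection{Algorithm}
A \emph{block} is a set of positions $B=\{a,\dots,a+L-1\}$, where $L$ is a power of two that divides $a$. Its local coordinate and its $j$th \emph{moment} are
\[
y_B(t)=1+\frac{t-a}{L}\in[1,2),\qquad \Phi_j(B)=\sum_{t\in B}y_B(t)^j\,[p_t].
\]
Let $B_0$ and $B_1$ be the older and newer halves of $B$. Then $y_B=(y_{B_0}+1)/2$ on $B_0$ and $y_B=(y_{B_1}+2)/2$ on $B_1$. Therefore
\begin{equation}\label{eq:shift}
\Phi_j(B)=2^{-j}\sum_{i=0}^j\binom ji\big(\Phi_i(B_0)+2^{j-i}\Phi_i(B_1)\big).
\end{equation}
The summary of $B$ consists of weighted sets $Z_0(B),\dots,Z_J(B)$. For $B=\{t\}$, all of them equal $[p_t]$. To \emph{merge} $B_0$ and $B_1$, we compute
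\begin{equation}\label{eq:merge}
Z_j(B)=\red\Big(2^{-j}\sum_{i=0}^j\binom ji\big(Z_i(B_0)+2^{j-i}Z_i(B_1)\big),\ \delta_j\Big)\qquad(0\le j\le J)
\end{equation}
and discard the two old summaries. A block is \emph{live} while its summary is stored.

\begin{algorithm}[ht]
\caption{Moment coresets for polynomial decay}\label{alg:poly}
\begin{algorithmic}[1]
\FOR{$T=1,2,\dots$}
\STATE Read $p_{T-1}$ and create the block $\{T-1\}$.
\STATE Let $L/2$ be the largest power of two dividing $T$, and let $a=T-(8\sigma+\frac32)L$.
\STATE If $a\ge0$, create $\{a,\dots,a+L-1\}$ by merging its halves.
\STATE On a query, output $w(T-t)[p_t]$ for each live singleton $\{t\}$, and $\sum_{j\le J}c_jZ_j(B)$ for each other live block $B$, with $c_j$ as in \eqref{eq:coef}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
We first show that one summary serves every weight function with a rapidly decreasing nonnegative power series.

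\begin{lemma}\label{lem:eval}
Let $B$ be a block of length at most $n$. Suppose $\varphi(t)=\sum_{j\ge0}c_jy_B(t)^j$ on $B$, where $0\le c_j\le8^{-j}c_0$. Then $\sum_{j\le J}c_jZ_j(B)$ is an $\eps$-coreset of $D=\sum_{t\in B}\varphi(t)[p_t]$.
\end{lemma}
\begin{proof}
We claim that for a block of length $2^\ell$, every $j\le J$ and every $q$,
\[
(1-\delta_j)^\ell\cost(\Phi_j(B),q)\le\cost(Z_j(B),q)\le(1+\delta_j)^\ell\cost(\Phi_j(B),q).
\]
This is clear for $\ell=0$. In \eqref{eq:merge}, the coefficients are nonnegative and only indices $i\le j$ occur, for which $\delta_i\le\delta_j$. By induction and \eqref{eq:shift}, the input to $\red$ satisfies the bounds with exponent $\ell-1$. The call contributes one more factor, which proves the claim. Since $\ell\le H$ and $H\delta_j\le1/4$, the set $Z_j(B)$ is a coreset of $\Phi_j(B)$ with error $2H\delta_j=2^j\eps/4$.

Next, $c_jy_B^j\le4^{-j}c_0\le4^{-j}\varphi$, so $c_j\Phi_j(B)\le4^{-j}D$. Proposition~\ref{prop:mix} applies with $\eta=\sum_{j>J}4^{-j}\le\eps/3$ and $\eta'=\sum_{j\le J}4^{-j}2^j\eps/4\le\eps/2$.
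\end{proof}

\begin{lemma}\label{lem:blocks}
The live blocks partition $\{0,\dots,T-1\}$. For each $L$, at most $16\sigma+3$ blocks of length $L$ have received a point and have not yet been merged into their parent.
\end{lemma}
\begin{proof}
The block with start $a$ and length $L\ge2$ is created exactly at time $a+(8\sigma+\frac32)L$, because this number is an odd multiple of $L/2$. Its halves are created earlier, so each merge is valid and preserves the partition. If the parent of a block with start $a$ and length $L$ has not been created, then $T<a+(16\sigma+3)L$. At most $16\sigma+3$ multiples $a<T$ of $L$ satisfy this inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}(a)]
Consider a live block $B$ with start $a$ and length $L\ge2$, and put $A=T-a+L\ge8\sigma L$. For $t\in B$ we have $T-t=A-Ly_B(t)$. The binomial series gives
\begin{equation}\label{eq:coef}
(T-t)^{-s}=\sum_{j\ge0}c_jy_B(t)^j,\qquad c_j=A^{-s}\Big(\frac LA\Big)^j\prod_{i=0}^{j-1}\frac{s+i}{1+i}.
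\end{equation}
Each factor in the product lies in $(0,\sigma]$, so $0\le c_j\le8^{-j}c_0$. By Lemma~\ref{lem:eval}, the output for $B$ is an $\eps$-coreset of its part of $D_T$. Singletons are represented exactly. Summing over the live blocks proves correctness.

There are $O(\sigma\log n)$ live blocks by Lemma~\ref{lem:blocks}, and each stores at most $\hat F$ points. An update performs at most one merge, which consists of $J+1$ calls on at most $2\hat F$ points each. Finally, $\hat F\le(J+1)F(\delta)$ by monotonicity. If $F$ is $\alpha$-regular, then $\hat F\le CF(\delta)\sum_j2^{-\alpha j}=O(F(\eps/\log n))$.
\end{proof}

The stored data depend on $s$ only through $\sigma$. Thus any exponent in $(0,\sigma]$ may be chosen at query time.

\section{Smooth decay}\label{sec:smooth}
This section proves Theorem~\ref{thm:smooth} and Theorem~\ref{thm:poly}(b). Constants may depend on $M$ and on the regularity constants.

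\paragraph{Notation.} Since $h$ grows at most linearly, $u$ maps $[1,\infty)$ onto $[0,\infty)$. Let $N=\lceil u(n)\rceil$, and let $\tau_i=u^{-1}(i)$ for $0\le i\le N$. Let $\ell_i$ be the tangent line of $\psi$ at $\tau_i$, and denote its slope by $-\lambda_i$. Put $W_i=e^{\ell_i}/w$.

\subsection{Algorithm}
The algorithm rests on two decompositions. The first is proved in Section~\ref{sec:analysis}.

\begin{lemma}[Periodic decomposition]\label{lem:periodic}
There are a constant $C_0\ge2$, periods $\Pi_i=\Theta(h(\tau_i))$ of the form $2^m$ with $m\in\mathbb Z$, and functions $g_i:\mathbb R\to[0,C_0]$ with the following properties. Each $g_i$ is $\Pi_i$-periodic and $(C_0/\Pi_i)$-Lipschitz, and for all $\tau\in[1,n]$,
\[
w(\tau)=\sum_{i=0}^Ne^{\ell_i(\tau)}g_i(\tau),\qquad\sum_{i=0}^NW_i(\tau)\le\sum_{i=0}^N\sqrt{W_i(\tau)}\le C_0.
\]
\end{lemma}

A dyadic interval of \emph{level} $j$ is an interval $[m2^{-j},(m+1)2^{-j})\subseteq[0,1)$ with $m$ an integer.

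\begin{lemma}\label{lem:dyadic}
Let $g:[0,1)\to[0,C_0]$ be $C_0$-Lipschitz. There are coefficients $\beta_I\in[0,2C_0|I|]$, indexed by dyadic intervals, such that for every $J'\ge0$,
\[
g-C_02^{-J'}\le\sum_{|I|\ge2^{-J'}}\beta_I\mathbf 1_I\le g.
\]
\end{lemma}
\begin{proof}
Let $\beta_{[0,1)}=\inf g$. For an interval $I$ with parent $I'$, let $\beta_I=\inf_Ig-\inf_{I'}g$. At each point, the sum telescopes to the infimum of $g$ over the interval of level $J'$ containing that point. All the bounds now follow from the Lipschitz condition.
\end{proof}

Set
\[
\theta=\tfrac12(1+1/\alpha)<1,\qquad J'=\lceil\log(2C_0^2/\eps)\rceil,\qquad\eps_j=c\,\eps\,2^{\theta j},
\]
where $c>0$ is a sufficiently small constant. In particular, $\eps_j\le4cC_0^2\le1/4$ for $j\le J'$. For each $i$ and each dyadic interval $I$ of level at most $J'$, define the \emph{class}
\[
\mathcal K_{i,I}=\{t:\text{the fractional part of }t/\Pi_i\text{ lies in }I\},
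\]
and let $Y_{i,I}=\sum_{t\in\mathcal K_{i,I},\,t<T}e^{\lambda_it}[p_t]$. The weights in $Y_{i,I}$ do not change with time.

\begin{algorithm}[ht]
\caption{Periodic classes for smooth decay}\label{alg:smooth}
\begin{algorithmic}[1]
\STATE For each $0\le i\le N$ and each $I$ of level $j\le J'$, start a copy $\mathcal A_{i,I}$ with error $\eps_j$.
\STATE When $p_t$ arrives, insert it with weight $e^{\lambda_it}$ into each $\mathcal A_{i,I}$ with $t\in\mathcal K_{i,I}$.
\STATE On a query at time $T$, apply Lemma~\ref{lem:dyadic} to $x\mapsto g_i(T-\Pi_ix)$ to obtain coefficients $\beta_{i,I}$.
\STATE Output $\sum_{i,I}e^{\ell_i(T)}\beta_{i,I}Z_{i,I}$, where $Z_{i,I}$ is the coreset of $Y_{i,I}$ held by $\mathcal A_{i,I}$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}\label{sec:analysis}
Write $\partial=h\,\frac{d}{d\tau}$ for the derivative with respect to $u$. Since $0\le\partial\ln h\le M$ almost everywhere,
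\begin{equation}\label{eq:h}
h(\tau)\le h(\tau')\le e^{M(u(\tau')-u(\tau))}h(\tau)\qquad(\tau\le\tau').
\end{equation}
We begin by showing that the $i$th exponential matters only near $\tau_i$. Define
\[
\zeta(x)=\begin{cases}(1+x)\,e^{2Mx-x^2/2},&x\ge0,\\(1+|x|)\,e^{1-|x|/M},&x<0.\end{cases}
\]
Note that $\zeta(x)=O(e^{-|x|/(2M)})$.

\begin{lemma}\label{lem:tail}
Let $x=u(\tau)-i$. Then $e^{2M\max(x,0)}W_i(\tau)\le\zeta(x)$ and $|\partial W_i(\tau)|\le\zeta(x)$. Moreover, $W_i(\tau)\le1$ always, and $W_i(\tau)\ge1/2$ if $-1\le x\le0$.
\end{lemma}
\begin{proof}
Let $\Delta=\psi-\ell_i\ge0$, so that $W_i=e^{-\Delta}$ and $\Delta(\tau_i)=0$. We have
\[
\partial\Delta(\tau)=h(\tau)\int_{\tau_i}^\tau\frac{dy}{h(y)^2}=\int_i^{u(\tau)}\frac{h(\tau)}{h(u^{-1}(v))}\,dv.
\]
For $x\ge0$, inequality \eqref{eq:h} gives $x\le\partial\Delta\le xe^{Mx}$, and hence $\Delta\ge x^2/2$. For $x\le0$, it gives $(1-e^{-M|x|})/M\le-\partial\Delta\le|x|$, and hence $|x|/M-1\le\Delta\le x^2/2$. The claims follow from these bounds and $\partial W_i=-W_i\,\partial\Delta$.
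\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:periodic}]
The bound on $\sum_i\sqrt{W_i}$ follows from Lemma~\ref{lem:tail}. For the decomposition, we work with Lipschitz functions on $[1,\tau_N]$ under the norm
\[
\|r\|=\sup|r|+\operatorname{ess\,sup}|\partial r|.
\]
This norm is complete and submultiplicative. Let $G=\sum_iW_i$. Lemma~\ref{lem:tail} gives $\|G\|=O(1)$, and taking $i=\lceil u(\tau)\rceil$ shows that $G\ge1/2$. Hence $\|1/G\|\le C_1$ for a constant $C_1$.

Fix an integer $K\ge1$, to be chosen below, and define the windows
\[
V_i=\{\tau\in[1,\tau_N]:|u(\tau)-i|\le K\}=[a_i,b_i].
\]
Let $\Pi_i$ be the power of two in $[2|V_i|,4|V_i|)$. Define a $\Pi_i$-periodic map $\pi_i:\mathbb R\to V_i$ as follows. It is the identity on $V_i$, then returns from $b_i$ to $a_i$ with slope $-1$, and then stays at $a_i$ until the period ends. This map is $1$-Lipschitz. We seek a positive function $r$ with $\sum_iW_i\cdot(r\circ\pi_i)=1$.

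Consider the linear operator
\[
Er=\sum_iW_i\cdot(r\circ\pi_i-r).
\]
Its $i$th term vanishes on $V_i$. Outside $V_i$, let $x=u(\tau)-i$. By \eqref{eq:h}, the ratio $h(\tau)/h(\pi_i(\tau))$ is at most $1$ if $x<-K$, and at most $e^{M(x+K)}\le e^{2Mx}$ if $x>K$. Thus, almost everywhere outside $V_i$,
\[
|\partial(r\circ\pi_i)|\le e^{2M\max(x,0)}\|r\|.
\]
By Lemma~\ref{lem:tail}, the $i$th term has absolute value at most $2\zeta(x)\|r\|$, and its $\partial$-derivative has absolute value at most $4\zeta(x)\|r\|$. Consequently,
\[
\|E\|\le6\sup_v\sum_{i:\,|v-i|>K}\zeta(v-i)=O(e^{-K/(2M)}).
\]
Since $C_1$ does not depend on $K$, we can choose a constant $K$ with $\|E\|\le1/(4C_1)$.

The map $r\mapsto(1-Er)/G$ is now a contraction with ratio at most $1/4$. Its fixed point satisfies $\|r\|\le2C_1$. Hence $|Er|\le1/2$, and so $r>0$. The fixed point equation $Gr+Er=1$ says precisely that $\sum_iW_i\cdot(r\circ\pi_i)=1$. Multiplying by $w$ gives the decomposition with $g_i=r\circ\pi_i$.

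Finally, $u(V_i)$ has length between $1$ and $2K$, and $h=\Theta(h(\tau_i))$ on $V_i$ by \eqref{eq:h}. Therefore $\Pi_i=\Theta(h(\tau_i))$. The function $g_i$ is bounded by $\|r\|$, and its Lipschitz constant is at most $\|r\|/\min_{V_i}h=O(1/\Pi_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
(a) Fix a point $p_t$ of age $\tau=T-t$, and let $x$ be the fractional part of $t/\Pi_i$. Then
\[
e^{\ell_i(T)}e^{\lambda_it}=e^{\ell_i(\tau)}=w(\tau)W_i(\tau),\qquad g_i(T-\Pi_ix)=g_i(\tau).
\]
By Lemmas~\ref{lem:periodic} and~\ref{lem:dyadic}, the weight of $p_t$ in $\sum_{i,I}e^{\ell_i(T)}\beta_{i,I}Y_{i,I}$ is at most $w(\tau)$ and at least $(1-C_0^22^{-J'})w(\tau)\ge(1-\eps/2)w(\tau)$.

For each $i$ and $j$, the position $t$ lies in exactly one class of level $j$. So the weight of $p_t$ in the error sum of Proposition~\ref{prop:mix} is at most
\begin{equation}\label{eq:err}
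w(\tau)\sum_iW_i(\tau)\sum_j2C_02^{-j}\eps_j\le\frac{2C_0^2c}{1-2^{\theta-1}}\,\eps\,w(\tau)\le\frac\eps2\,w(\tau).
\end{equation}
Thus the output is an $\eps$-coreset of $D_T$. Since $\alpha\theta>1$, the space used for each of the $N+1=O(\Lambda)$ indices $i$ is
\begin{equation}\label{eq:space}
\sum_{j\le J'}2^jS(\eps_j)\le C\,S(c\eps)\sum_{j\ge0}2^{(1-\alpha\theta)j}=O(S(\eps)).
\end{equation}

(b) Use the block schedule of Algorithm~\ref{alg:poly}, and take $C_0=2$ in the parameters $J'$ and $\eps_j$. For each block with start $a$ and length $L\le n$, and each $I$ of level $j\le J'$, run a copy of $\mathcal A$ with error $\eps_j$ on the points with $(t-a)/L\in I$. Start these copies when the first point of the block arrives, and discard them when its parent is created. Store singletons exactly. Lemma~\ref{lem:blocks} and \eqref{eq:space} give the space bound.

A live block with $L\ge2$ has $T-a\ge8\sigma L$. Its weights are $w(T-a)\,g((t-a)/L)$, where
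\[
g(x)=\Big(1-\frac{Lx}{T-a}\Big)^{-s}.
\]
On $[0,1)$, this function takes values in $[1,2]$ and is $2$-Lipschitz. For the block, output $w(T-a)\sum_I\beta_IZ_I$, where $\beta_I$ comes from Lemma~\ref{lem:dyadic} and $Z_I$ is the coreset held by the copy for $I$. Since $g\ge1$, Proposition~\ref{prop:mix} applies with $\eta=2\cdot2^{-J'}\le\eps/2$ and $\eta'=\sum_j4\cdot2^{-j}\eps_j\le\eps/2$.
\end{proof}

We now return to offline constructions. Taking $\mathcal A$ to be merge-and-reduce would give every class its own tree of height $\log n$. Instead, all the classes share one tree of moment coresets.

\begin{proof}[Proof of Theorem~\ref{thm:poly}(b)]
For $s<1$, the claim follows from part (a). Let $s\ge1$, so that $M=1$, $\lambda_i=s/\tau_i$ and $\Pi_i=\Theta(\tau_i/\sqrt s)$. We run Algorithm~\ref{alg:smooth}, but obtain the sets $Z_{i,I}$ as follows.

\emph{The shared tree.} Maintain the summaries of Section~\ref{sec:poly} with $\eps_0$ in place of $\eps$, merging two sibling blocks as soon as both are complete. Between updates, at most one block of each length is live. This takes $O(\log n\cdot F(\eps/\log n))$ points.

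\emph{Batches.} Fix a class $\mathcal K_{i,I}$ of level $j$. Let $L$ be the largest power of two not exceeding $\min(\Pi_i2^{-j},1/(8\lambda_i))$, or let $L=1$ if this minimum is below $1$. Since $\Pi_i$ is a power of two, the class is a union of blocks of length $L$, which we call batches. On a block $B$ with start $a$ and length $2\le L'\le L$,
\[
e^{\lambda_it}=e^{\lambda_i(a-L')}\sum_{m\ge0}\frac{(\lambda_iL')^m}{m!}\,y_B(t)^m,\qquad\lambda_iL'\le\tfrac18.
\]
By Lemma~\ref{lem:eval}, the shared tree supplies an $\eps_0$-coreset of $\sum_{t\in B}e^{\lambda_it}[p_t]$ whenever it holds the summary of $B$. Singletons are exact. We can therefore obtain such a coreset for each batch at the moment it is completed. At query time we can also obtain one for the unfinished batch, if there is one, because it is a union of live blocks shorter than $L$.

\emph{Accumulating batches.} Let $H'=\lceil\log\sigma\rceil$. The class reduces the coreset of each completed batch and inserts it into an ordinary merge-and-reduce tree of height $H'$. After $2^{H'}$ batches, it adds the root to a running set, reduces that set, and starts a new tree. All these calls use error $\gamma=\eps_j/(C_2H')$, for a large constant $C_2$. Let $Z_{i,I}$ be the sum of the running set, the sets in the current tree, and the coreset of the unfinished batch.

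The class stores $O(H'F(\gamma))$ points. As in \eqref{eq:space}, all the classes together store $O((N+1)H'F(\eps/H'))$ points, where $N+1=O(\sqrt s\log n)$. This gives the stated space bound.

\emph{Error.} Consider a point of the class with age $\tau$, and put $\rho_i=\tau/\tau_i$. Each period contains at most $1+16\lambda_i\Pi_i=O(\sqrt s)$ batches of the class. The last $\tau$ positions meet at most $\tau/\Pi_i+2$ periods. So $O(s(1+\rho_i))$ batches have been completed since the point arrived. Since $2^{H'}\ge s$, its batch has passed through $\nu\le C_2H'(1+\rho_i)$ calls with error $\gamma$.

By induction over the calls, $\cost(Z_{i,I},q)$ lies between the two sums obtained from $\cost(Y_{i,I},q)$ by multiplying the contribution of each point by $(1\pm\eps_0)(1\pm\gamma)^\nu$, with its own value of $\nu$. These factors differ from $1$ by at most
\[
e^{\eps_j(2+\rho_i)}-1\le4\eps_j\,e^{(2+\rho_i)/4},
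\]
where we used convexity and $\eps_j\le1/4$. The proof of Theorem~\ref{thm:smooth}(a) therefore applies, with $W_i(\tau)$ in \eqref{eq:err} multiplied by $4e^{(2+\rho_i)/4}$.

For polynomial decay, $W_i(\tau)=(\rho_ie^{1-\rho_i})^s\le\rho_ie^{1-\rho_i}$, so $\sqrt{W_i(\tau)}\,e^{\rho_i/4}=O(1)$. Hence
\[
\sum_iW_i(\tau)\,e^{\rho_i/4}=O\Big(\sum_i\sqrt{W_i(\tau)}\Big)=O(1).
\]
Decreasing the constant $c$ restores the bound $\eps w(\tau)/2$ in \eqref{eq:err}.
\end{proof}

\paragraph{Applications.} Table~\ref{tab} follows by applying Theorem~\ref{thm:smooth}(b) to the algorithms in its middle column. These algorithms are randomized, and a query uses $O(\sigma\eps^{-1}\log n)$ copies. To allow a union bound, replace each copy by $O(\log(\sigma\eps^{-1}\log n))$ independent runs, so that with high constant probability every copy has a correct majority. For runs with error $\eta$, select an output that agrees with more than half of the outputs on all queries, within a factor $(1+\eta)/(1-\eta)$. Every correct output qualifies, and every qualifying output is an $O(\eta)$-coreset. The extra space is absorbed by $\tilde O$. The selection is done at query time, and we make no claim about its efficiency.

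\section{Lower bound}\label{sec:lower}
\subsection{Construction}
Let $\Gamma\ge3$ be a large constant depending on $M$, assume $U\ge2\Gamma$, and set $m=\lfloor U/\Gamma\rfloor-1=\Theta(U)$. For $1\le j\le m$, let $2x_j$ be the least even integer with $u(2x_j)\ge u(n_0)+\Gamma j$. Beyond $n_0$ we have $h\ge b\ge2$, so $u(2x_j)\le u(n_0)+\Gamma j+1$. It follows that $x_{j+1}-x_j\ge b$ and $2x_m+b\le n$.

Take orthonormal vectors $e_*$, $e_j$ and $e_{j,l,\xi}$, for $1\le j\le m$, $0\le l<b$ and $1\le\xi\le16$. Choose labels $\xi_{j,l}\in\{1,\dots,16\}$, and define $r_j>0$ by $r_j^z=w(2x_j)^{-1/2}$. At time $T_0=x_m+b$, the point of age $x_j+l$ is
\[
r_j\,(e_j+e_{j,l,\xi_{j,l}}).
\]
These $b$ points form \emph{group} $j$. Every other point, before or after $T_0$, is the origin. We query at the times $T_i=T_0+x_i\le n$, and divide all costs at time $T_i$ by $w(2x_i)^{1/2}$.

Since $\psi$ is convex and nonincreasing, $|\psi'|\le1/(2b)$ beyond $n_0$. So at time $T_i$, each point of group $j$ has weight between $w(x_i+x_j)/2$ and $w(x_i+x_j)$. After normalization, its weight times $r_j^z$ lies in $[\kappa_{ij}/2,\kappa_{ij}]$, where
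\[
\kappa_{ij}=\frac{w(x_i+x_j)}{\sqrt{w(2x_i)\,w(2x_j)}},\qquad\kappa_{ii}=1.
\]

\subsection{Analysis}
\begin{lemma}\label{lem:diag}
For every $i$, we have $\sum_j\kappa_{ij}\le2$.
\end{lemma}
\begin{proof}
For $\tau<\tau'$, Taylor's formula gives
\[
\frac{\psi(\tau)+\psi(\tau')}2-\psi\Big(\frac{\tau+\tau'}2\Big)=\frac12\int_\tau^{\tau'}\frac{\min(y-\tau,\tau'-y)}{h(y)}\,du(y).
\]
If $u(\tau)+1\le u(y)\le u(\tau')-1$, the integrand is at least $e^{-M}$ by \eqref{eq:h}. Applying this to the ages $2x_i$ and $2x_j$, we get
\[
-\ln\kappa_{ij}\ge\tfrac12e^{-M}\big((\Gamma-1)|i-j|-2\big)\qquad(i\ne j).
\]
For large $\Gamma$, the off-diagonal terms therefore sum to at most $1$.
\end{proof}

The next lemma gives two queries that detect any half of a group.

\begin{lemma}\label{lem:sep}
Fix a labelling and a set $A$ of $b/2$ points of group $i$. There are queries $q_A$ and $q_*$ with the following properties at time $T_i$.
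\begin{enumerate}
\item For every labelling, both queries have cost at most $4b$.
\item For every labelling, each stream point outside $A$ has the same cost under both queries.
\item For the fixed labelling, the costs of the two queries differ by at least $20\eps b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Split $A$ into $k-1$ parts of size $g=\lfloor(200\eps)^{-2}\rfloor$. For part $a$, let $v_a$ be $g^{-1/2}$ times the sum of its vectors $e_{i,l,\xi_{i,l}}$. Define
\[
q_A=\{0\}\cup\{r_i(e_i+v_a/2):1\le a<k\},\qquad q_*=\{0,\ r_i(e_i+e_*/2)\}.
\]
Both queries contain the origin, so a point of group $j$ costs at most $2r_j^z$. Lemma~\ref{lem:diag} gives the first property.

Points outside group $i$ are served by the origin under both queries. A point of group $i$ outside $A$, whatever its label, is at squared distance $\frac54r_i^2$ from every nonzero center. This gives the second property.

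For a point of $A$, the squared distance falls from $\frac54r_i^2$ under $q_*$ to $(\frac54-g^{-1/2})r_i^2$ under $q_A$. For $z\in\{1,2\}$, its cost falls by at least $\frac25g^{-1/2}r_i^z$. The total difference is at least $\frac b2\cdot\frac12\cdot\frac25g^{-1/2}\ge20\eps b$.
\end{proof}

For optimality up to a constant, we also need a problem with an insertion-only algorithm that loses no logarithms. The \emph{linear problem} has $\mathcal X=\mathbb R^d$, the unit ball as its query set, and $f(p,q)=2\|p\|+\langle p,q\rangle$. The following argument is a standard greedy balancing of vectors; compare \cite{KL19}.

\begin{lemma}\label{lem:linear}
The linear problem has a deterministic weighted insertion-only $\eps$-coreset algorithm that stores $O(\eps^{-2})$ stream points and one additional vector.
\end{lemma}
\begin{proof}
Ignore the origin, and represent each weighted point by its unit direction and its \emph{mass}, which is its weight times its norm. Let $\mu$ be the total mass so far. Keep at most $\nu=\lceil4/\eps^2\rceil$ points. Also keep the difference $\mathbf e$ between their weighted vector sum and that of the stream.

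When there are $\nu+1$ points, take the two of smallest masses $\mu_1,\mu_2$, with directions $v_1,v_2$, and move both masses onto one of them. This changes $\mathbf e$ by $\mu_2(v_1-v_2)$ or by $-\mu_1(v_1-v_2)$. If the two options are taken with probabilities proportional to $\mu_1$ and $\mu_2$, the change has mean zero and second moment at most $4\mu_1\mu_2$. So one option increases $\|\mathbf e\|^2$ by at most $4\mu_1\mu_2$, and we take that option.

By induction, $\|\mathbf e\|^2$ is at most twice the sum of the squared masses of those stored points that have absorbed another point. Each such mass is at most $2\mu/\nu$, so $\|\mathbf e\|^2\le4\mu^2/\nu\le\eps^2\mu^2$. Since total mass is preserved, the error on a query $q$ is $|\langle\mathbf e,q\rangle|\le\eps\mu$. The true cost is at least $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Suppose the output at time $T_i$ consists of stream points and omits a set $A$ of $b/2$ points of group $i$. By Lemma~\ref{lem:sep}, it gives $q_A$ and $q_*$ the same cost. If it were an $\eps$-coreset, the true costs would differ by at most $8\eps b$, a contradiction. Thus, with probability at least $2/3$, more than $b/2$ points of group $i$ are output. All of them were in memory at time $T_0$. Summing over $i$, the expected number of points kept at time $T_0$ is at least $mb/3=\Omega(Uk\eps^{-2})$.

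(b) Choose the labels independently and uniformly, and let $\xi_i$ denote the labels of group $i$. Let $\Sigma$ be the memory state at time $T_0$, and let $\mathcal R$ be all the random bits of the algorithm. The rest of the stream is fixed, so $(\Sigma,\mathcal R)$ determines the output $Z$ at time $T_i$.

Let $\xi'$ be the lexicographically first labelling for which $Z$ is an $\eps$-coreset at that time, if one exists. Suppose $Z$ is correct. Then $\xi'_i$ and $\xi_i$ differ in fewer than $b/2$ places. Otherwise, choose $A$ among the true points in those places. The costs of $q_A$ and $q_*$ are equal under $\xi'$. Passing through $Z$, the true costs then differ by at most $4\cdot4\eps b<20\eps b$, contrary to Lemma~\ref{lem:sep}.

So, with probability at least $2/3$, the vector $\xi_i$ lies in a list determined by $(\Sigma,\mathcal R)$ that contains at most $2^b16^{b/2}=2^{3b}$ of its $2^{4b}$ possible values. Its entropy given $(\Sigma,\mathcal R)$ is therefore at most $1+4b-2b/3$, which yields
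\[
I(\xi_i;\Sigma\mid\mathcal R)\ge2b/3-1\ge b/6.
\]
The vectors $\xi_i$ are independent given $\mathcal R$, so the entropy of $\Sigma$ is at least $mb/6$.

Finally, consider the linear problem on the same streams, with $k=2$ and $z=1$. Use the queries $q_A=v_1$ and $q_*=0$. Points outside $A$ have equal costs under both. Each total cost is at most $8b$, and the two differ by at least $b/(4\sqrt g)\ge50\eps b$. This exceeds $4\cdot8\eps b$, so both arguments above apply. Lemma~\ref{lem:linear} supplies the insertion-only algorithm.
\end{proof}

\end{document}
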